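# Estimating a principal component without independence structures: Gaussian noise is least favorable when the noise can be sampled

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ independent $p$-dimensional vectors, with $p/n\to c$. Each is the sum of a rank-one signal with bounded fourth moment and an independent noise vector. The only assumption on the noise is that its second moment matrix is at most the identity. If the noise law is known, or if $N\gg n$ noise-only vectors are also observed, then the minimax squared overlap with the signal direction converges to the value attained by principal component analysis under white Gaussian noise. This value can be approached in polynomial time. For $c<1$, the condition $N\gg n$ cannot be relaxed to $N=O(n)$. For spiked populations with controlled norms, we also give two moment and sample size conditions, each of which makes the noise-only sample unnecessary.

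*Key words and phrases:* Dependent coordinates, least favorable distribution, minimax estimation, phase transition, principal component analysis, sample covariance matrices, spiked model.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of
$$X=Y+\xi v\in\mathbb R^p. \tag{1.1}$$
Here $v$ is an unknown unit vector, $Y$ is the noise, and $\xi$ is a real random variable independent of $Y$. Fix $\theta>0$ and $K\ge3\theta^2$. Denote by $\mathcal P$ the class of all models (1.1) with
$$\mathbf EYY^T\le I,\qquad \mathbf E\xi=0,\qquad \mathbf E\xi^2=\theta,\qquad \mathbf E\xi^4\le K. \tag{1.2}$$
Principal component analysis (PCA) estimates $v$ by the leading unit eigenvector $u_1$ of $\mathbf B_n=n^{-1}\sum_jX_jX_j^T$. If $Y\sim N(0,I)$, $\xi\sim N(0,\theta)$ and $p/n\to c\in(0,\infty)$, then
$$\langle u_1,v\rangle^2\to q(\theta,c):=\frac{(1-c/\theta^2)_+}{1+c/\theta}\quad\text{in probability}. \tag{1.3}$$
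See Paul (2007) for $c<1$, and Benaych-Georges and Nadakuditi (2011) for all $c$. The transition at $\theta=\sqrt c$ is that of Baik, Ben Arous and Péché (2005).

Bai and Zhou (2008) asked whether the theory of $\mathbf B_n$ can dispense with independence among the coordinates of an observation. They showed that concentration of quadratic forms suffices for the limiting spectral distribution. A principal component is invisible in that distribution, and later work on individual eigenvalues and eigenvectors has used stronger concentration. Examples are Chafaï and Tikhomirov (2018) for extreme eigenvalues, Wang, Wu and Fan (2024) for spikes, and Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) for local laws. Some such condition is needed for $\mathbf B_n$: Section 2 gives a model in $\mathcal P$ for which PCA fails for every $\theta$.

This leaves a statistical question. Can dependence among the coordinates make $v$ harder to estimate, or does it only make PCA the wrong estimator? For noise matrices with *independent entries* much is known. Perry, Wein, Bandeira and Moitra (2018) showed that Gaussian entries are the hardest case in the spiked Wigner model with a smooth entry density. Ding, Hopkins and Steurer (2020) reached the Gaussian threshold for independent heavy-tailed entries. In this paper we answer the question for arbitrary dependence and arbitrary tails, provided the noise can be sampled. We obtain the exact overlap as well as the threshold.

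A *reference sample* consists of $N$ further independent copies of $Y$. Such noise-only data are standard in signal processing; see Nadakuditi and Silverstein (2010). Put
$$\mathcal O_{n,N}=\sup_{\hat v}\ \inf_{\mathcal P}\ \mathbf E\langle\hat v,v\rangle^2,$$
where $\hat v$ ranges over unit vectors computed from the data and the reference sample.

**Theorem 1.1.** *Suppose that $p/n\to c\in(0,\infty)$ and $N/n\to\infty$. Then*
$$\mathcal O_{n,N}\to q(\theta,c).$$
*For each $\varepsilon>0$ there is an estimator, depending only on $c,\theta,K,\varepsilon$, with $\liminf_n\inf_{\mathcal P}\mathbf E\langle\hat v,v\rangle^2\ge q(\theta,c)-\varepsilon$. It uses a number of elementary operations and spectral decompositions that is polynomial in $n$ and $N$.*

If the noise law is known, the reference sample can be simulated. This gives the following.

**Corollary 1.1.** *Suppose that $p/n\to c\in(0,\infty)$. For every sequence of known noise laws with $\mathbf EYY^T\le I$, there is a randomized estimator based on $X_1,\dots,X_n$ alone with $\mathbf E\langle\hat v,v\rangle^2\ge q(\theta,c)-o(1)$, uniformly in $v$ and in the laws of $\xi$ allowed by (1.2). For $Y\sim N(0,I)$, no larger constant is possible.*

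When the law is unknown, a reference sample of size proportional to $n$ is not enough.

**Theorem 1.2.** *Suppose that $p/n\to c>0$, $p/N\to c'\in(0,\infty)$ and $\theta^2<\min(1,c+c')$. Then $\mathcal O_{n,N}\to0$. In particular, if $c<1$, the conclusion of Theorem 1.1 fails for $\theta$ slightly larger than $\sqrt c$.*

If the covariance is exactly the identity plus a spike, there are two cases in which we need neither a reference sample nor the additive form (1.1). Write $L=\log p$.

**Theorem 1.3.** *Let $p\to\infty$, $p/n\to c\in[0,\infty)$ and $\theta_n=t\sqrt{p/n}$, where $t>1$ is fixed. Let $X_1,\dots,X_n$ be independent copies of any vector $X$ with $\mathbf EXX^T=I+\theta_nvv^T$, $|v|=1$. Suppose that $\mathbf E|X|^2\mathbf 1(|X|^2>R)=o(\theta_n/L)$ for a given $R=(1+o(1))p$, and that one of the following holds.*

1. *$\operatorname{Var}(X^THX)=o(p/L^3)$, uniformly over symmetric $H$ with $\operatorname{tr}H^2\le1$.*
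2. *$n\ge pL^{14}$ and $\mathbf E\langle v,X\rangle^4\le p/L^7$.*

*Then there is an estimator, using only the data, $t$ and $R$, such that*
$$\liminf\mathbf E\langle\hat v,v\rangle^2\ge\frac{1-t^{-2}}{1+\sqrt c/t}.$$

**Remark 1.1.** The last bound is $q(t\sqrt c,c)$, extended by continuity to $c=0$. The moment conditions in Corollary 1.1 of Bai and Zhou (2008) give the variance bound in case 1 with $o(p)$ in place of $o(p/L^3)$. We do not know whether the reference sample can always be omitted when $\mathbf EYY^T=I$ and $c>0$.

**Remark 1.2.** Our estimator multiplies matrices built from distinct observations. Such products appear as self-avoiding walks in Massoulié (2014), Hopkins and Steurer (2017) and Ding, Hopkins and Steurer (2020), and as moment estimators in Kong and Valiant (2017). Their variance contains terms in which two observations occur in opposite orders. These terms are small when the covariance operator of the matrices has small norm, which is the principle behind Bandeira, Boedihardjo and van Handel (2023).

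Under (1.2) that norm need not be small. The main new step is to make it small by a linear filter acting on $XX^T$. The filter cannot increase the matrix variance, and the part of the signal that it removes can be estimated separately and restored.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Section 2 gives applications, and Section 3 contains the proofs.

## 2. Applications

In this section $p/n\to c\in(0,\infty)$, and the noise law is either known or observed through a reference sample with $N/n\to\infty$.

### 2.1. Ranks and finite populations

Let $Y$ be an ordered sample of size $p$, drawn without replacement from numbers $a_1,\dots,a_P$ with $\sum a_i=0$ and $\sum a_i^2=P-1$. The standardized rank vectors behind Spearman's correlation are a case with $P=p$. Since
$$\mathbf EYY^T=I-P^{-1}\mathbf 1\mathbf 1^T\le I,$$
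the overlap $q(\theta,c)$ is attainable for every such population. No bound on its fourth moment is required.

PCA does not have this property. Take $P=p$, $a_1=p^{1/2}-p^{-1/2}$ and $a_i=-p^{-1/2}$ for $i>1$. Then $Y$ is uniform on $p$ vectors of squared length $p-1$. The largest multiplicity among $n$ draws tends to infinity in probability. The signal matrix has squared norm $\sum_j\xi_j^2=O_P(n)$, so $\|\mathbf B_n\|\to\infty$ in probability. As $\mathbf Ev^T\mathbf B_nv\le1+\theta$, we get
$$\langle u_1,v\rangle^2\le \frac{v^T\mathbf B_nv}{\|\mathbf B_n\|}\to0$$
in probability, for every $\theta$ and every $v$.

### 2.2. Self-normalized noise

Let $Y=\sqrt p\,S/|S|$, where $S$ has i.i.d. symmetric coordinates with no atom at zero. These are the columns from which sample correlation matrices are formed. Symmetry gives $\mathbf EYY^T=I$. Thus Theorem 1.1 applies also outside the domain of attraction of the normal law, for instance to Cauchy coordinates.

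### 2.3. Time series noise

Let $Y$ consist of $p$ consecutive values of a centered, weakly stationary sequence whose spectral density is at most $\tau/(2\pi)$. Then $\mathbf EYY^T\le\tau I$, and rescaling shows that the overlap $q(\theta/\tau,c)$ is attainable. For a causal AR(1) model with coefficient $\phi$ and innovations of variance one, we may take $\tau=(1-|\phi|)^{-2}$. The innovations need only be uncorrelated.

## 3. Proofs of Theorems 1.1–1.3

We regard the real symmetric matrices as a Euclidean space with $\langle H,H'\rangle=\operatorname{tr}HH'$. The identity operator on this space is written $1$, and $D\otimes D$ is the operator $H\mapsto\langle D,H\rangle D$. For a random symmetric matrix $D$, put
$$M_D=\mathbf E\,D\otimes D,\qquad \beta(D)=\|M_D\|^{1/2},\qquad \sigma(D)=\|\mathbf ED^2\|^{1/2}.$$
Thus $\beta(D)^2=\sup_{\|H\|_F\le1}\mathbf E\langle H,D\rangle^2$ and $\sigma(D)^2=\sup_{|a|\le1}\mathbf E|Da|^2$. Both $\beta$ and $\sigma$ are seminorms. Centering $D$ decreases both $M_D$ and $\mathbf ED^2$.

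Let $e_1,\dots,e_p$ be the standard basis and $H_l=(ae_l^T+e_la^T)/2$. Then $a^T(\mathbf ED^2)a=\sum_l\langle H_l,M_DH_l\rangle$. Consequently, for $\alpha\ge0$,
$$M_D\le\alpha M_{D'}\quad\Longrightarrow\quad\mathbf ED^2\le\alpha\,\mathbf ED'^2. \tag{3.1}$$

**Proof of Theorem 1.1.** The proof has six steps.

1. Weight the outer products, so that only second moments of the noise matter.
2. Filter them, so that $\beta$ becomes small.
3. Use products over distinct observations to find a small subspace that carries enough of $v$.
4. Pass from this subspace to a vector.
5. Assemble the estimator.
6. Show that Gaussian noise permits nothing better.

### Step 1. Weighted outer products

For $\Lambda\ge1$, define
$$w(y)=\Big(y+\frac p\Lambda\Big)^{-1/2}\Big(1+\frac y{\Lambda p}\Big)^{-1/2},\qquad Z(x)=w(|x|^2)\,xx^T,\qquad\lambda=\theta\,\mathbf Ew(|Y|^2).$$

**Lemma 3.1.** *Assume (1.1) and (1.2) in any dimension at most $p$, with $|v|\le1$. Put $D=Z(X)-Z(Y)$. With $C$ depending only on $\theta$ and $K$, the following hold.*

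(i) *$\|Z(x)\|_F^2\le\Lambda p$, $\ \mathbf EZ(Y)^2\le I$, $\ \sigma(Z(X))^2\le1+\theta$, $\ \beta(Z(Y))\le1$, and $\lambda\ge\theta p^{-1/2}/(1+1/\Lambda)$.*

(ii) *$\|\mathbf ED-\lambda vv^T\|_F\le C\Lambda^{3/2}/p$.*

(iii) *$\beta(D)^2\le C\Lambda/p$, and $\mathbf E|Da-\xi\langle v,a\rangle w(|Y|^2)Y|^2\le C\Lambda/p$ for every unit vector $a$.*

*Proof.* We have $y^2w(y)^2\le\Lambda p$ and $yw(y)^2\le1$. Hence $Z(x)^2\le xx^T$ and $\langle H,Z(x)\rangle^2\le|Hx|^2$. The function $w$ is decreasing and convex, as a product of two positive functions with these properties. Jensen's inequality gives $\mathbf Ew(|Y|^2)\ge w(p)$. This proves (i).

Let $y_0=p/\Lambda$. For $j\le3$ we have $|w^{(j)}(y)|\le C(y+y_0)^{-1/2-j}$. Write $\partial$ for the derivative in the direction $v$, and $g=\langle v,x\rangle$. Then
$$\partial Z=w\,(vx^T+xv^T)+2w'g\,xx^T,$$
$$\partial^2Z=2w\,vv^T+4w'g\,(vx^T+xv^T)+(2w'|v|^2+4w''g^2)\,xx^T.$$
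Uniformly in $x$, we have $\|\partial^2Z\|_F\le Cy_0^{-1/2}$, and one more differentiation gives $\|\partial^3Z\|_F\le Cy_0^{-1}$. Since $\xi$ is centered and independent of $Y$, Taylor's formula yields
$$\big\|\mathbf ED-\tfrac\theta2\,\mathbf E\,\partial^2Z(Y)\big\|_F\le C/y_0.$$
For a unit vector $a$,
$$|a^T(\partial^2Z-2w\,vv^T)a|\le Cy_0^{-3/2}\big(|g\langle a,x\rangle|+\langle a,x\rangle^2\big).$$
At $x=Y$, the expectation of $\partial^2Z-2w\,vv^T$ therefore has spectral norm at most $Cy_0^{-3/2}$, and Frobenius norm at most $C\sqrt p\,y_0^{-3/2}$. This proves (ii).

Finally, $\|D-\xi\,\partial Z(Y)\|_F\le C\xi^2y_0^{-1/2}$, and
$$|\langle H,\partial Z(x)\rangle|\le Cy_0^{-1/2}\big(|\langle Hv,x\rangle|+|Hx|\big),\qquad|\partial Z(x)a-w\langle v,a\rangle x|\le Cy_0^{-1/2}|\langle x,a\rangle|.$$
Squaring and taking expectations proves (iii). $\square$

### Step 2. The filter

Let $Z$ be any random symmetric matrix with $\|Z\|_F\le b$, and let $Z_1,\dots,Z_m$ be independent copies. For $\delta>0$, put
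$$M=M_Z,\qquad\hat M=\frac1m\sum_iZ_i\otimes Z_i,\qquad\Psi=\delta(\delta+M)^{-1},\qquad\hat\Psi=\delta(\delta+\hat M)^{-1},\qquad\kappa=\frac{b^2}m.$$
Both $\Psi$ and $\hat\Psi$ are contractions in the Frobenius norm.

**Lemma 3.2.** *Let $D$ be a random symmetric matrix independent of $Z_1,\dots,Z_m$. Then*

(i) *$\mathbf E(\Psi Z)^2\le\mathbf EZ^2$ and $\beta(\Psi Z)^2\le\delta/4$;*

(ii) *$\sigma((1-\Psi)D)\le\sigma(Z)\beta(D)/\sqrt\delta$;*

(iii) *$\sigma((\hat\Psi-\Psi)D)\le\sigma(Z)\beta(D)\sqrt\kappa/\delta$, where the expectation is also over $\hat\Psi$.*

*Proof.* The spectral theorem gives
$$\Psi M\Psi\le M,\qquad\Psi M\Psi\le\delta/4,\qquad(1-\Psi)^2\le M/(4\delta). \tag{3.2}$$
Since $M_{\Psi Z}=\Psi M\Psi$ and $M_{(1-\Psi)D}\le\beta(D)^2(1-\Psi)^2$, parts (i) and (ii) follow from (3.1).

For (iii), we use
$$\hat\Psi-\Psi=(\delta+M)^{-1}(M-\hat M)\hat\Psi,\qquad\mathbf E(M-\hat M)^2\le m^{-1}\mathbf E\,\|Z\|_F^2\,Z\otimes Z\le\kappa M.$$
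Because $\hat\Psi M_D\hat\Psi\le\beta(D)^2$, we obtain
$$M_{(\hat\Psi-\Psi)D}\le\beta(D)^2\kappa\,M(\delta+M)^{-2}\le\beta(D)^2\kappa\,\delta^{-2}M.$$
Now apply (3.1). $\square$

### Step 3. Products over distinct observations

In this step $X_1,\dots,X_n$ are i.i.d. random elements. Independently of them, $\zeta_1,\dots,\zeta_k$ are i.i.d. auxiliary random elements. Let $V(x,\zeta)$ and $W(x)$ be bounded symmetric $p\times p$ matrix functions with $\mathbf EW(X)=0$. Put
$$U(\zeta)=\mathbf E[V(X,\zeta)\mid\zeta],\qquad W'(x,\zeta)=V(x,\zeta)-U(\zeta)-W(x).$$
With $(n)_k=n(n-1)\cdots(n-k+1)$, define
$$F=\frac1{(n)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}V(X_{i_k},\zeta_k)\cdots V(X_{i_1},\zeta_1).$$
Let $\Pi_r$ be the orthogonal projection onto the span of $r$ leading left singular vectors of $F$.

**Lemma 3.3.** *Let $0<s<1$, $\theta\ge0$, $\gamma>0$ and $\rho=(1+s)/2$. There are $\eta\in(0,1)$ and $C$, depending only on $s,\theta,\gamma$, with the following property. Suppose that, for a unit vector $v$,*
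$$n^{-1}\mathbf EW^2\le(s+\eta)I+s\theta\,vv^T, \tag{3.3}$$
$$\frac{k^3\beta(W)^2}n\le\eta^2,\qquad\frac{k^3\sigma(W')^2}n\le\eta^2,\qquad k\,\sigma(U-vv^T)\le\eta,\qquad\frac{k^2}n\le\eta. \tag{3.4}$$
*Then, for $1\le r\le p$,*
$$\big(\mathbf E|\Pi_rv|^2\big)^{1/2}\ge\Big(\frac{1-s}{1+s\theta}\Big)^{1/2}-\gamma-C\Big(\frac{\rho^kp+1}r\Big)^{1/2}.$$

*Proof.* Consider families $f=(f(A))$ indexed by sets $A\subset\{1,\dots,n\}$. Here $f(A)$ is an $\mathbb R^p$-valued function of $(X_i)_{i\in A}$ and of the $\zeta$'s. Put $\|f\|_*^2=\sum_A\mathbf E|f(A)|^2$. Matrix-valued families are treated column by column. With $W_j=W(X_j)$, define
$$(\mathcal Lf)(A)=\frac1n\sum_{j\in A}W_jf(A\setminus j),$$
$$(\mathcal E_lf)(A)=(U(\zeta_l)-vv^T)f(A)+\frac1n\sum_{j\in A}W'(X_j,\zeta_l)f(A\setminus j).$$

*Three estimates.* Suppose that $f(A)=0$ for $|A|\ge k$, and that $f$ does not depend on $\zeta_l$. We claim that
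$$\|\mathcal Lf\|_*^2\le(s+2\eta)\|f\|_*^2+s\theta\|v^Tf\|_*^2, \tag{3.5}$$
$$\|v^T\mathcal Lf\|_*\le\frac\eta k\|f\|_*,\qquad\|\mathcal E_lf\|_*\le\frac{2\eta}k\|f\|_*. \tag{3.6}$$

For (3.6), note that each sum over $j$ has at most $k$ terms, and that $f(A\setminus j)$ is independent of $(X_j,\zeta_l)$. Also $\mathbf E(v^TWa)^2\le\beta(W)^2|a|^2$ for fixed $a$. The Cauchy–Schwarz inequality gives
$$\|v^T\mathcal Lf\|_*^2\le\frac{k\beta(W)^2}n\|f\|_*^2,\qquad\|\mathcal E_lf\|_*\le\Big(\sigma(U-vv^T)+\sqrt{k/n}\,\sigma(W')\Big)\|f\|_*.$$
Now (3.6) follows from (3.4).

For (3.5), expand the square. By (3.3), the terms with equal indices contribute at most $(s+\eta)\|f\|_*^2+s\theta\|v^Tf\|_*^2$. The remaining terms are
$$\frac1{n^2}\sum_J\ \sum_{\substack{i,j\notin J\\ i\ne j}}\mathbf E\big\langle W_jf(J\cup i),\,W_if(J\cup j)\big\rangle. \tag{3.7}$$
Let $\mathbf E_J$ denote expectation given $(X_l)_{l\in J}$ and the $\zeta$'s. For coordinate indices $a,b,d$, put
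$$\Theta^j_{abd}=\mathbf E_J\big[(W_j)_{ab}\,f_d(J\cup j)\big].$$
By the independence of $X_i$ and $X_j$,
$$\mathbf E_J\big\langle W_jf(J\cup i),\,W_if(J\cup j)\big\rangle=\sum_{a,b,d}\Theta^j_{abd}\,\Theta^i_{adb}.$$
For every real random variable $\varphi$, duality gives $\|\mathbf E\varphi W\|_F^2\le\beta(W)^2\mathbf E\varphi^2$. Hence
$$\sum_{a,b,d}(\Theta^j_{abd})^2\le\beta(W)^2\,\mathbf E_J|f(J\cup j)|^2.$$
The absolute value of (3.7) is therefore at most
$$\frac{\beta(W)^2}n\sum_J\sum_{j\notin J}\mathbf E|f(J\cup j)|^2\le\frac{k\beta(W)^2}n\|f\|_*^2\le\eta\|f\|_*^2.$$
This proves (3.5).

*Decomposition of $F$.* Let $f_0(\emptyset)=I$ and $f_0(A)=0$ for $A\neq\emptyset$. Define
$$f_l=(vv^T+\mathcal L+\mathcal E_l)f_{l-1},\qquad h_l=f_lv.$$
Then $f_l(A)$ is a sum, over the injections $A\to\{1,\dots,l\}$, of products $G_l\cdots G_1$. In such a product, $G_t=n^{-1}(V(X_i,\zeta_t)-U(\zeta_t))$ if $t$ is the image of $i$, and $G_t=U(\zeta_t)$ if $t$ is not an image. Substituting $V=U+(V-U)$ in the definition of $F$ gives
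$$F=\sum_{|A|\le k}\frac{n^{|A|}}{(n)_{|A|}}\,f_k(A).$$
Each $f_k(A)$ has conditional mean zero in every $X_i$ with $i\in A$, so the summands are orthogonal. The coefficients are at most $(1-\eta)^{-1}$. Thus
$$\mathbf E|Fv|^2\le(1-\eta)^{-2}\|h_k\|_*^2,\qquad\mathbf E\|F\|_F^2\le(1-\eta)^{-2}\|f_k\|_*^2. \tag{3.8}$$

*The vector $Fv$.* Let $Q=I-vv^T$, $x_l=\|v^Th_l\|_*$ and $y_l=\|Qh_l\|_*$. Then $x_0=1$ and $y_0=0$. By (3.5) and (3.6),
$$x_{l+1}\le x_l+\frac{3\eta}k\|h_l\|_*,\qquad y_{l+1}\le\big[(s+2\eta)(x_l^2+y_l^2)+s\theta x_l^2\big]^{1/2}+2\eta\|h_l\|_*.$$
Fix $y_*>0$ with $y_*^2>s(1+\theta)/(1-s)$. This inequality is equivalent to $s(1+y_*^2)+s\theta<y_*^2$. If $\eta$ is small in terms of $s,\theta,y_*$, induction gives
$$x_l\le1+3\eta(2+y_*)\,l/k\le2,\qquad y_l\le y_*\qquad(l\le k).$$
Note that $1+s(1+\theta)/(1-s)=(1+s\theta)/(1-s)$. Given $\gamma'>0$, we can therefore choose $y_*$ and then $\eta$ so that
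$$\mathbf E|Fv|^2\le\frac{1+s\theta}{1-s}+\gamma'. \tag{3.9}$$

*The Frobenius norm.* Transposing $f_l(A)$ amounts to reversing the order of $\zeta_1,\dots,\zeta_l$, which does not change its law. Hence $\|v^Tf_l\|_*=\|h_l\|_*\le2+y_*$. For small $\eta$, (3.5) and (3.6) now give
$$\|Qf_{l+1}\|_*\le\big(\sqrt{s+2\eta}+2\eta\big)\|Qf_l\|_*+C\le\sqrt\rho\,\|Qf_l\|_*+C.$$
Since $\|Qf_0\|_*\le\sqrt p$, (3.8) yields
$$\mathbf E\|F\|_F^2\le C(\rho^kp+1). \tag{3.10}$$

*Conclusion.* We have $\mathbf EF=(\mathbf EU)^k$ and $\|\mathbf EU-vv^T\|\le\eta/k$. Therefore $\mathbf Ev^TFv\ge2-e^\eta$. On the other hand, $\|(I-\Pi_r)F\|\le\|F\|_F/\sqrt r$, so
$$v^TFv\le|\Pi_rv|\,|Fv|+\|F\|_F/\sqrt r.$$
Take expectations, apply the Cauchy–Schwarz inequality, and use (3.9) and (3.10) with $\gamma'$ and $\eta$ small. $\square$

### Step 4. From a subspace to a vector

**Lemma 3.4.** *Assume (1.1) and (1.2). Let $\Pi$ be a fixed orthogonal projection of rank $r\ge1$, and let $n_0\ge\max(r,16)$. From $n_0$ copies of $X$ and $n_0$ copies of $Y$, one can compute a unit vector $\hat v$ with*
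$$\mathbf E\langle\hat v,v\rangle^2\ge|\Pi v|^2-C\big(\sqrt{r/n_0}+n_0^{-1/8}\big),$$
*where $C$ depends only on $\theta$ and $K$.*

*Proof.* We first halve the dimension, using $m$ copies of each kind. Project them onto the range of $\Pi$. They then follow (1.1) in dimension $r$, with signal vector $u=\Pi v$. Apply Lemma 3.1 with $\Lambda=1$ and with $p'=\max(r,\lceil\sqrt m\rceil)$ in place of $p$. The difference of the two sample means of $Z$ equals $\lambda\Delta$, where $\Delta=uu^T+\Xi$ and
$$\sigma(\Xi)\le C\sqrt{p'}\Big(\frac1{p'}+\frac1{\sqrt m}\Big)\le C\big(\sqrt{r/m}+m^{-1/4}\big).$$

Let $\Pi'$ project onto the $r'=\lceil r/2\rceil$ eigenvectors of $\Delta$ whose eigenvalues are largest in absolute value. Computing it does not require $\lambda$. Since $uu^T$ has rank one, the $(r'+1)$th singular value of $\Delta$ is at most the $r'$th singular value of $\Xi$. Thus $\|(I-\Pi')\Delta\|\le\|\Xi\|_F/\sqrt{r'}$.

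If $u\ne0$, apply $(I-\Pi')\Delta$ to $u/|u|$. This gives
$$|u|^2-|\Pi'u|^2\le|u|\,|(I-\Pi')u|\le\frac{\|\Xi\|_F}{\sqrt{r'}}+\frac{|\Xi u|}{|u|}.$$
As $\mathbf E\|\Xi\|_F^2\le r\sigma(\Xi)^2$, the expected loss is at most $3\sigma(\Xi)$. If $u=0$, there is no loss.

Repeat this with fresh observations until the dimension is one. At stage $j=0,1,\dots$ use $m_j=\lfloor2^{-j/2}n_0/4\rfloor$ copies of each kind, so that $\sum_jm_j\le n_0$. Stage $j$ occurs only if $2^j<r$, and its dimension is $\lceil r/2^j\rceil\le2^{1-j}r$. The total expected loss is at most
$$C\sum_{j:\,2^j<r}\Big(2^{-j/4}\sqrt{r/n_0}+2^{j/8}n_0^{-1/4}\Big)\le C\big(\sqrt{r/n_0}+n_0^{-1/8}\big).$$
Let $\hat v$ be a unit vector in the last subspace. $\square$

### Step 5. The estimator

We may assume $\theta^2>c$. All error terms in this step are uniform over $\mathcal P$.

*Parameters.* Fix a small $\gamma>0$ such that $s=c/((1-2\gamma)\theta^2)<1$. Take $\eta,C,\rho$ from Lemma 3.3. Choose a fixed $k$ with $C(\rho^k/\gamma^3)^{1/2}\le\gamma$, and put
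$$\delta=\eta^2/k^3,\qquad r=\lceil\gamma^3p\rceil,\qquad\Lambda=\min\big(\log p,\sqrt{N/n}\big),\qquad m=\Big\lfloor\frac{N-n}{2k}\Big\rfloor.$$
We use Lemma 3.2 with $Z=Z(Y)$ and $b^2=\Lambda p$, so that $\kappa\to0$.

Divide the observations into disjoint parts:

- a main sample of $n_1=\lfloor(1-2\gamma)n\rfloor$ data vectors;
- $n_0=\lfloor\gamma n\rfloor$ data vectors and $n_0$ reference vectors, kept for Lemma 3.4;
- $k$ batches $\zeta_1,\dots,\zeta_k$, each consisting of reference vectors $Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ and data vectors $X_1',\dots,X_{n'}'$, where $n'=\lfloor n/\log p\rfloor$.

By Lemma 3.1(i),
$$(n_1\lambda^2)^{-1}\le s+o(1). \tag{3.11}$$
Within a batch, form $\hat M$ and $\hat\Psi$ from $Z_i=Z(Y_i)$. Let $\bar Z$ and $\bar w$ be the sample means of $Z(Y_i')$ and $w(|Y_i'|^2)$.

*Restoring the filtered signal.* We estimate $\lambda(1-\hat\Psi)(vv^T)$ from the batch. Let $\omega=p^{-1/8}$. For a unit vector $e$, put $b(e)=\theta\langle e,v\rangle^2$ and
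$$\hat b(e)=\frac2{\omega^2}\Big(\frac1m\sum_i\cos(\omega\langle e,Y_i'\rangle)-\frac1{n'}\sum_i\cos(\omega\langle e,X_i'\rangle)\Big).$$
With $y=\langle e,Y\rangle$ and $z=\xi\langle e,v\rangle$, condition (1.2) gives
$$\mathbf E\cos\omega y=1+O(\omega^2),\qquad\mathbf E\sin\omega y=O(\omega),$$
$$\mathbf E\cos\omega z=1-\tfrac12\omega^2b(e)+O(\omega^4),\qquad\mathbf E\sin\omega z=O(\omega^3).$$
Since $y$ and $z$ are independent, $\mathbf E\hat b(e)=b(e)+O(\omega^2)$. The quantity $n'\omega^6$ is of order $p^{1/4}/\log p$. Hoeffding's inequality thus gives $\mathbf P(|\hat b(e)-b(e)|>\omega)\le p^{-10}$ for large $p$.

Put $\tilde b=\hat b\,\mathbf 1(\hat b>2\omega)$. Suppose that $|\hat b-b|\le\omega$. Then either $\tilde b=\hat b$ and $b>\omega$, or $\tilde b=0$ and $b\le3\omega$. In both cases $(\tilde b-b)^2\le3\omega b$. Since always $|\hat b|\le4\omega^{-2}$,
$$\mathbf E(\tilde b(e)-b(e))^2\le3\omega\,b(e)+O(p^{-9}). \tag{3.12}$$

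Define
$$\hat G=\bar w\,(\delta+\hat M)^{-1}\frac1m\sum_i\|Z_i\|_F\;\tilde b(Y_i/|Y_i|)\,Z_i,$$
omitting terms with $Y_i=0$. We have $\|Z_i\|_F\,b(Y_i/|Y_i|)=\theta\langle Z_i,vv^T\rangle$. So replacing $\tilde b$ by $b$ turns $\hat G$ into $\theta\bar w(1-\hat\Psi)(vv^T)$.

For real numbers $t_i$, the singular value decomposition of the map $(t_i)\mapsto m^{-1/2}\sum_it_iZ_i$ gives
$$\Big\|(\delta+\hat M)^{-1}\frac1m\sum_it_iZ_i\Big\|_F^2\le\frac1{4\delta m}\sum_it_i^2.$$
Moreover, $\bar w^2\le\Lambda/p=O(\Lambda\lambda^2)$ and $\|Z_i\|_F^2\,b(Y_i/|Y_i|)\le\theta\langle Y_i,v\rangle^2$. Apply (3.12) conditionally on the $Y_i$. The mean squared Frobenius error of the replacement is then
$$O\big(\lambda^2\Lambda\delta^{-1}(\omega+\Lambda p^{-8})\big)=o(\lambda^2).$$
Also $\mathbf E(\theta\bar w-\lambda)^2\le\theta^2\Lambda/(pm)=o(\lambda^2)$. Therefore
$$\mathbf E\big\|\hat G-\lambda(1-\hat\Psi)(vv^T)\big\|_F^2=o(\lambda^2). \tag{3.13}$$

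*The conditions of Lemma 3.3.* On the main sample, take
$$V(x,\zeta)=\lambda^{-1}\big[\hat\Psi(Z(x)-\bar Z)+\hat G\big],\qquad W(x)=\lambda^{-1}\Psi\big(Z(x)-\mathbf EZ(X)\big).$$
The matrix $\lambda V$ is observable, and the factor $\lambda$ does not affect $\Pi_r$. The matrix $W$ is used only in the analysis.

With $D$ as in Lemma 3.1, write
$$\Psi Z(X)=\Psi Z(Y)+D-(1-\Psi)D.$$
Lemmas 3.1(iii) and 3.2(ii) show that, uniformly over unit vectors $a$,
$$(\Psi Z(X))a=(\Psi Z(Y))a+\xi\langle v,a\rangle w(|Y|^2)Y+o_{L^2}(1).$$
The first two terms on the right are orthogonal in $L^2$, because $\xi$ is centered and independent of $Y$. The first has mean square at most $1$, by Lemma 3.2(i). The second has mean square at most $\theta\langle v,a\rangle^2$. Together with (3.11), this proves (3.3) for large $n$.

Next, $\beta(\Psi Z(X))\le\sqrt\delta/2+\beta(D)$. Hence $\beta(W)^2/n_1\le\delta$ for large $n$, which is the first condition in (3.4).

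We have $W'=\lambda^{-1}(\hat\Psi-\Psi)(Z(X)-\mathbf EZ(X))$. Lemma 3.2(iii) gives $\sigma(W')^2/n_1=O(\kappa/\delta^2)\to0$.

Finally,
$$\lambda(U-vv^T)=\hat\Psi(\mathbf ED-\lambda vv^T)+\hat\Psi(\mathbf EZ(Y)-\bar Z)+\big[\hat G-\lambda(1-\hat\Psi)(vv^T)\big].$$
The first and third terms have $\sigma$-seminorm $o(\lambda)$, by Lemma 3.1(ii) and (3.13). Given $\hat\Psi$, the second term is an average of $m$ independent centered matrices. By Lemma 3.2(i) and (iii), its $\sigma$-seminorm is at most $(1+\sqrt\kappa/\delta)/\sqrt m=o(\lambda)$. Thus all of (3.4) holds for large $n$.

*The overlap.* Lemma 3.3 now gives
$$\big(\mathbf E|\Pi_rv|^2\big)^{1/2}\ge\Big(\frac{1-s}{1+s\theta}\Big)^{1/2}-2\gamma-o(1).$$
Apply Lemma 3.4 conditionally on $\Pi_r$. Since $r/n_0\to c\gamma^2$, the further loss is at most $C'\gamma+o(1)$, where $C'$ depends only on $c,\theta,K$. As $\gamma\to0$, we have $(1-s)/(1+s\theta)\to q(\theta,c)$. This proves that $q(\theta,c)-\varepsilon$ is attainable. Since $k$ is fixed once $\varepsilon$ is, the number of operations is polynomial.

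### Step 6. Gaussian noise

Let $Y\sim N(0,I)$ and $\xi\sim N(0,\theta)$, and let $v$ be uniform on the sphere. The reference sample then carries no information. The posterior density of $v$ is proportional to $\exp(\alpha\,v^T\mathbf B_nv)$, with $\alpha=n\theta/(2+2\theta)$.

In an eigenbasis of $\mathbf B_n$, the posterior mean of $vv^T$ is diagonal, by symmetry under sign changes. Interchanging two coordinates shows that its diagonal entries are ordered as the eigenvalues of $\mathbf B_n$ are. Hence $u_1$ maximizes the posterior mean of $\langle\hat v,v\rangle^2$.

By (1.3) and bounded convergence, $\limsup\mathcal O_{n,N}\le q(\theta,c)$. This completes the proof of Theorem 1.1. Corollary 1.1 follows by simulating $N=n^2$ reference vectors and letting $\varepsilon$ tend to zero slowly. $\square$

**Proof of Theorem 1.2.** We use the second moment method, as applied to spiked models by Perry, Wein, Bandeira and Moitra (2018). Put $a=\theta c/(c+c')$ and $a'=\theta-a$. Both numbers lie in $(0,1)$. Let
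$$Y\sim N(0,I-a'vv^T),\qquad\xi\sim N(0,\theta),$$
so that $X\sim N(0,I+avv^T)$. This model belongs to $\mathcal P$.

Let $\ell_v$ be the likelihood ratio of all $n+N$ vectors with respect to standard Gaussian vectors. Write $\mathbf E_0$ for expectation under the latter law. With $\tau=\langle v,v'\rangle$, a Gaussian integral and Bernoulli's inequality give
$$\mathbf E_0\ell_v\ell_{v'}=(1-a^2\tau^2)^{-n/2}(1-a'^2\tau^2)^{-N/2}\le(1-\tau^2)^{-(na^2+Na'^2)/2}.$$
Here $(na^2+Na'^2)/p\to\theta^2/(c+c')<1$.

Let $v$ and $v'$ be independent and uniform on the sphere. The density of $\tau$ is at most $C\sqrt p\,(1-\tau^2)^{(p-3)/2}$. Hence $\mathbf E_{v,v'}[\tau^2\,\mathbf E_0\ell_v\ell_{v'}]=O(1/p)$. For any estimator, the overlap averaged over $v$ equals
$$\mathbf E_0\big\langle\hat v\hat v^T,\ \mathbf E_v\,\ell_v\,vv^T\big\rangle\le\big(\mathbf E_{v,v'}[\tau^2\,\mathbf E_0\ell_v\ell_{v'}]\big)^{1/2}\to0.\qquad\square$$

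**Proof of Theorem 1.3.** Put
$$Z=R^{-1/2}(XX^T-I)\,\mathbf 1(|X|^2\le R),\qquad\lambda=\theta_n/\sqrt R,\qquad s=t^{-2}.$$
Then $(n\lambda^2)^{-1}\to s$. From $(XX^T-I)^2=(|X|^2-2)XX^T+I$ and the tail assumption, we get
$$\|Z\|_F^2\le Cp,\qquad\mathbf EZ^2\le(1+R^{-1})I+\theta_nvv^T,\qquad\|\lambda^{-1}\mathbf EZ-vv^T\|_F=o(1/L).$$
Also $\langle H,Z\rangle^2\le2|HX|^2+2p\|H\|_F^2/R$, so $\beta(Z)\le C$.

We apply Lemma 3.3 with $\theta=t\sqrt c$, $k=\lceil L/\log(1/\rho)\rceil$ and $r=\lfloor L\rfloor$. We hold out $\lfloor n/L\rfloor$ observations for a final step.

In case 1, no batches are needed. Take $V=Z/\lambda$ and $W=V-\mathbf EV$, so that $W'=0$.

In case 2, set aside $k+1$ batches of $m=\lceil pL^{12}\rceil$ observations, which is $o(n)$ observations in all. Use Lemma 3.2 for the present $Z$, with $\delta=L^{-4}$ and $\kappa=O(L^{-12})$. Take $V=\hat\Psi Z/\lambda$ and $W=\Psi(Z-\mathbf EZ)/\lambda$. By (3.2),
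$$\|(1-\Psi)(vv^T)\|_F^2\le\frac{\mathbf E(\langle v,X\rangle^2-1)^2}{4\delta R}=O(L^{-3}).$$
By Lemma 3.2(iii), $\sigma((\hat\Psi-\Psi)(vv^T))=O(L^{-2})$.

Using the variance assumption in case 1 and Lemma 3.2 in case 2, we obtain in both cases
$$\frac{\beta(W)^2}n=o(L^{-3}),\qquad\frac{\sigma(W')^2}n=o(L^{-3}),\qquad\sigma(U-vv^T)=o(L^{-1}). \tag{3.14}$$
In both cases also $\mathbf EW^2\le\lambda^{-2}\mathbf EZ^2$. The main sample has size $(1-o(1))n$. Thus (3.3) and (3.4) hold eventually, for every fixed $\eta$. Since $\rho^kp\le1$ and $r\to\infty$, Lemma 3.3 gives
$$\liminf\mathbf E|\Pi_rv|^2\ge\frac{1-s}{1+s\theta}=\frac{1-t^{-2}}{1+\sqrt c/t}.$$

Let $\bar V$ be the average of $V$ over the held-out observations, computed with the unused batch in case 2. It is independent of $\Pi_r$. Decomposing $V=U+W+W'$ and using (3.14), we find
$$\mathbf E\|\Pi_r(\bar V-vv^T)\Pi_r\|_F^2\le C\Big(r\,\sigma(U-vv^T)^2+\frac{r^2L\,\beta(W)^2}n+\frac{rL\,\sigma(W')^2}n\Big)\to0.$$
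Let $\hat v$ maximize $a^T\bar Va$ over unit vectors $a$ in the range of $\Pi_r$. Then
$$\langle\hat v,v\rangle^2\ge|\Pi_rv|^2-2\|\Pi_r(\bar V-vv^T)\Pi_r\|.$$
Taking expectations completes the proof. $\square$
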